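\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{bm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ba}{{\bm{a}}}
\newcommand{\bb}{{\bm{b}}}
\newcommand{\bc}{{\bm{c}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newenvironment{proof}{\noindent\textit{Proof:}\ }{\hfill$\square$\medskip}

\begin{document}

\title{A Short Regret Proof for Multiplayer\\KL Elimination with Bernoulli Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the finite-time regret bound of Nguyen, Parada and Chang for \texttt{mKL-UCB-Intervals}, an elimination algorithm for multiplayer Bernoulli bandits with private rewards. One tail estimate for the lifetime of an arm replaces their separation lemma, their two counting arguments and the decomposition that joins them. We recover their inequality with every constant intact and show that its two logarithmic terms can be replaced by their maximum. In this form the bound is asymptotically exact. It follows that the leading constant announced alongside the original inequality is too small: the correct one is given by the reversed Chernoff information.
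\end{abstract}

\begin{IEEEkeywords}
Multiplayer bandits, successive elimination, KL confidence intervals, maximal inequalities
\end{IEEEkeywords}

\section{Introduction}

Successive elimination is among the simplest strategies for the multi-armed bandit problem: sample the surviving arms in turn, and discard an arm when its confidence interval falls below that of another \cite{evendar,slivkins}. For Bernoulli rewards the natural intervals come from the Kullback--Leibler (KL) divergence, as in KL-UCB \cite{garivier} and KL-Racing \cite{kk}.

Chang and Lu \cite{changlu} showed that elimination also suits a team whose members see one another's actions but keep their rewards private, since a player can announce a removal by departing from the schedule. Nguyen, Parada and Chang \cite{npc} equipped this scheme with KL intervals. Of the three information structures they treat, they single out this one, called Problem~B, as central. Their regret bound for it \cite[Thm.~8]{npc} is the theorem we prove here.

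The argument in \cite{npc}, the only one we know of for this bound, has four parts. It gives a criterion for two intervals to separate, splits the pulls of an arm between two counts, bounds one count by an $M$-player lemma, and bounds the other by adapting \cite[Lem.~10.8]{ls}. Joining the counts is delicate, because they may refer to different players (Remark~\ref{rem:compare}). The textbook analysis of elimination \cite{slivkins}, used for multiplayer bandits in \cite{feng}, is short but yields a different bound. It lets each empirical mean err by a full half-width, and so waits for four half-widths to fit into the gap when asymptotically two suffice.

\textbf{Contributions.} We estimate directly the probability that an arm is still played after $s$ turns. For large $s$, this forces \emph{every} player to misestimate one of two means at some sample size $n\geq s$. A maximal Chernoff inequality bounds the probability of that event, and summing over $s$ gives the inequality of \cite{npc} for all values of its parameters (Theorem~\ref{thm:main}). We keep two ideas from \cite{npc}: placing three levels between the means, and multiplying probabilities over independent players. The comparison of sample sizes along the cycle appears in \cite{changlu}, and the charge for signalling rounds in \cite{feng}.

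The statement of \cite[Thm.~8]{npc} ends with a sentence about the leading constant. Read as a claim about the regret, that sentence is false, so we do not prove it. Theorem~\ref{thm:limit} refutes it and gives the exact constant.

\section{Problem Setting and Preliminaries}

There are $M\geq1$ players with $K$ actions each. In round $t\leq T$ their choices form a joint arm $\ba_t\in[K]^M$, which everyone sees. Each player then privately receives an independent $\mathrm{Bernoulli}(\mu_{\ba_t})$ reward. The means lie in $[0,1]$ and ties are allowed. Fix an arm $\ba^*$ of largest mean $\mu^*$, and put $\Delta_\ba=\mu^*-\mu_\ba$, $\Delta_{\max}=\max_\ba\Delta_\ba$ and $R_T=\E\sum_{t\leq T}\Delta_{\ba_t}$. We assume $K,T\geq2$, as the bounds below are otherwise trivial, and we write $L=2\log T$.

We draw all rewards in advance, which does not change the law of the game. Each pair $(i,\ba)$ has its own independent i.i.d.\ $\mathrm{Bernoulli}(\mu_\ba)$ stream, whose $n$th entry goes to player $i$ the $n$th time $\ba$ is played. The average of its first $n$ entries is $\hat\mu^i_{\ba,n}$.

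Let $d(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$ be the KL divergence, with the usual boundary values and $1/\infty=0$. It vanishes at $p=q$ and increases as either argument moves away from the other. Since $\partial_p^2d=1/(p(1-p))\geq4$, it satisfies Pinsker's inequality $d(p,q)\geq2(p-q)^2$.

Our only concentration tool is a classical case of Ville's inequality \cite{ville,howard}. We include its proof.

\begin{lemma}[Maximal Chernoff bound]\label{lem:max}
Let $\hat p_n$ be the running averages of an i.i.d.\ $\mathrm{Bernoulli}(p)$ stream. For $s\geq1$ and $p<y\leq1$,
\[
\Prb(\exists n\geq s:\ \hat p_n\geq y)\leq e^{-s\,d(y,p)}.
\]
For $0\leq y<p$ the same bound holds with $\hat p_n\leq y$.
\end{lemma}

\begin{proof}
The event is null if $p=0$. Otherwise, partition it according to the word formed by the stream up to the first such $n$. This word has $k\geq ny$ ones, so its probability under $\mathrm{Bernoulli}(y)$ is
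\[
\Big(\frac yp\Big)^{k}\Big(\frac{1-y}{1-p}\Big)^{n-k}\geq e^{n\,d(y,p)}\geq e^{s\,d(y,p)}
\]
times its probability under $\mathrm{Bernoulli}(p)$, where $0^0=1$. The parts are disjoint, so their $\mathrm{Bernoulli}(y)$ probabilities sum to at most one. For the lower tail, exchange zeros and ones.
\end{proof}

\section{Problem B: Asymmetry in Rewards}

When $\ba$ has been played $n$ times, player $i$ assigns it the set
\begin{equation}\label{eq:interval}
I^i_{\ba,n}=\{u\in[0,1]:\ n\,d(\hat\mu^i_{\ba,n},u)\leq L\},
\end{equation}
a closed interval containing $\hat\mu^i_{\ba,n}$. An unplayed arm has interval $[0,1]$. We say that an interval lies \emph{below} or \emph{above} a point, or another interval, if all its points do so strictly. Algorithm~\ref{alg} restates the procedure of \cite{npc}.

\begin{algorithm}[t]
\caption{\texttt{mKL-UCB-Intervals} \cite{npc}}\label{alg}
\small
\begin{algorithmic}[1]
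\STATE Fix a cyclic order on the joint arms and set $\D\gets[K]^M$.
\FOR{$t=1,\ldots,T$}
\STATE The turn passes to the next arm $\bc_t$ of $\D$.
\STATE A player whose interval for $\bc_t$ lies below its own interval for some arm of $\D$ plays any action other than its component of $\bc_t$. The remaining players follow $\bc_t$.
\STATE If the resulting arm $\ba_t$ differs from $\bc_t$, delete $\bc_t$ from $\D$.
\STATE Each player adds its reward to its sample for $\ba_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Call round $t$ a \emph{regular pull} of $\ba$ if $\ba_t=\bc_t=\ba$, and let $N_\ba$ be the number of these. Every other round is a \emph{signalling round} and deletes an arm. The last arm is never deleted, so there are fewer than $K^M$ signalling rounds. Their rewards are recorded too, which can make the sample sizes of surviving arms uneven.

For a suboptimal arm $\ba$ and levels $\mu_\ba<y<x<z<\mu^*$, put
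\begin{gather*}
h_1=\frac{L}{d(y,x)},\qquad h_2=\frac{L}{d(z,x)},\qquad h=\max\{h_1,h_2\},\\
r=\frac1{M\,d(y,\mu_\ba)}+\frac1{d(z,\mu^*)}.
\end{gather*}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:max}
R_T\leq\!\sum_{\ba:\Delta_\ba>0}\!\Delta_\ba\inf_{y,x,z}(1+h+r)+(M+1)K^M\Delta_{\max}.
\end{equation}
It also satisfies the inequality of \cite[Thm.~8]{npc}:
\begin{align}
R_T&\leq\sum_{\ba:\Delta_\ba>0}\Delta_\ba\inf\bigg(\frac{2\log T}{d(\mu_\ba+\eps_1,\mu^*-\eps_2)}\notag\\
&\quad+\frac1{M\,d(\mu_\ba+\eps_1,\mu_\ba)}+\frac{2\log T}{d(\mu^*-\delta',\mu^*-\eps_2)}\notag\\
&\quad+\frac1{2(\delta')^2}\bigg)+2MK^M\Delta_{\max},\label{eq:npc}
\end{align}
where each infimum is over $\eps_1>0$ and $0<\delta'<\eps_2$ with $\eps_1+\eps_2<\Delta_\ba$.
\end{theorem}

\begin{proof}
\emph{Step 1 (The best arm survives).} Let $\G$ be the event that $\ba^*$ is never deleted. A given interval $I^i_{\bb,n}$ lies above $\mu_\bb$ with probability at most $e^{-L}=T^{-2}$. Indeed, if this can happen, the least value $w$ of $\hat\mu^i_{\bb,n}$ for which it does has $w>\mu_\bb$ and $n\,d(w,\mu_\bb)>L$, and Lemma~\ref{lem:max} applies with $s=n$. The same bound holds for lying below $\mu_\bb$.

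Deleting $\ba^*$ requires an interval for $\ba^*$ below $\mu^*$, or an interval for some $\bb\neq\ba^*$ above $\mu_\bb$. This is one event for each player, arm and $n\in[T]$, so $\Prb(\G^c)\leq MK^M/T$. Charging $T\Delta_{\max}$ on $\G^c$ and $\Delta_{\max}$ for each signalling round, we get
\begin{equation}\label{eq:reduce}
R_T\leq\sum_\ba\Delta_\ba\E[N_\ba\mathbf 1_\G]+(M+1)K^M\Delta_{\max}.
\end{equation}

\emph{Step 2 (The tail estimate).} Fix a suboptimal $\ba$, levels $y,x,z$ and an integer $s>h$. Define
\begin{align*}
U_i&=\{\exists n\geq s:\ \hat\mu^i_{\ba,n}\geq y\},\\
V_i&=\{\exists n\geq s:\ \hat\mu^i_{\ba^*,n}\leq z\}.
\end{align*}
Outside $U_i$, every $n\geq s$ has $\hat\mu^i_{\ba,n}<y<x$ and
\[
n\,d(\hat\mu^i_{\ba,n},x)\geq s\,d(y,x)>L,
\]
so $I^i_{\ba,n}$ lies below $x$. Likewise, outside $V_i$, the interval $I^i_{\ba^*,n}$ lies above $x$ for every $n\geq s$.

Suppose that $\G$ holds and $N_\ba>s$. The arm $\ba^*$ is played between any two regular pulls of $\ba$, so both arms have at least $s$ samples before the $(s+1)$st. No player deviates in that round, hence $U_i\cup V_i$ occurs for every $i$. These $2M$ events concern distinct streams and are therefore independent. With $u=\Prb(U_1)$ and $v=\Prb(V_1)$, convexity of $t\mapsto t^M$ and Lemma~\ref{lem:max} give
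\begin{align}
\Prb(N_\ba>s,\ \G)&\leq\big((1-v)u+v\big)^M\leq(1-v)u^M+v\notag\\
&\leq e^{-sM\,d(y,\mu_\ba)}+e^{-s\,d(z,\mu^*)}.\label{eq:tail}
\end{align}
Sum over $s\geq0$, bounding the terms with $s\leq h$ by one and using $\sum_{s\geq1}e^{-sc}\leq1/c$. The result is
\begin{equation}\label{eq:count}
\E[N_\ba\mathbf 1_\G]\leq1+h+r,
\end{equation}
which with \eqref{eq:reduce} proves \eqref{eq:max}.

\emph{Step 3 (Matching the constants).} Take $y=\mu_\ba+\eps_1$, $x=\mu^*-\eps_2$ and $z=\mu^*-\delta'$. By Pinsker's inequality, $h_1+h_2+r$ is at most the bracket in \eqref{eq:npc}. For $M\geq2$, \eqref{eq:npc} now follows from \eqref{eq:max}, since $\sum_\ba\Delta_\ba\leq K^M\Delta_{\max}$ and $M+2\leq2M$.

In the single-player case, \eqref{eq:reduce}, \eqref{eq:count} and $N_\ba\leq T$ reduce \eqref{eq:npc} to $\min\{T,1+h\}\leq h_1+h_2$. If this failed, one of $h_1,h_2$ would be less than $1$ and the other less than $T$. As $d(y,x)\leq d(0,x)=-\log(1-x)$ and $d(z,x)\leq d(1,x)=-\log x$, we would obtain
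\[
(1-x)+x\leq T^{-2/h_1}+T^{-2/h_2}<T^{-2}+T^{-2/T}<1,
\]
a contradiction. The last step uses $T^2>T+1$ and $T^{2/T}>1+1/T$ for $T\geq2$.
\end{proof}

\begin{remark}[Comparison with the original proof]\label{rem:compare}
Step~2 of the proof in \cite{npc} pairs player~1's lower bound for $\ba^*$ with an arbitrary player's upper bound for $\ba$. The algorithm only compares intervals held by the same player, so that step is incomplete as written. It also omits pulls made in signalling rounds. In \eqref{eq:tail} both estimates belong to the same player from the outset. Moreover, Lemma~\ref{lem:max} covers all $n\geq s$ at once, so uneven sample sizes need no bookkeeping.
\end{remark}

\section{The Leading Constant}

This section is not needed for Theorem~\ref{thm:main}. It concerns the assertion in \cite[Thm.~8]{npc} that sending the tolerances to zero yields the leading constant
\begin{equation}\label{eq:claimed}
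\sum_{\ba:\Delta_\ba>0}\frac{2\Delta_\ba}{d(\mu_\ba,\mu^*)}.
\end{equation}
By continuity, \eqref{eq:claimed} is the limiting coefficient of $\log T$ contributed by the \emph{first} term of the bracket in \eqref{eq:npc}. The third term is also of order $\log T$, however, and its coefficient diverges as $\eps_2\to0$. We now show that no other analysis can give \eqref{eq:claimed}.

For a suboptimal $\ba$, the function $d(\mu_\ba,\cdot)$ increases from zero on $(\mu_\ba,\mu^*)$ while $d(\mu^*,\cdot)$ decreases to zero. They therefore cross at a unique point $x_\ba$. Their common value
\[
C_\ba=d(\mu_\ba,x_\ba)=d(\mu^*,x_\ba)
\]
is the reversed Chernoff information, which Kaufmann, Capp\'e and Garivier \cite[Sec.~3]{kcg} use in a lower bound for two-armed best-arm identification. Note that $0<C_\ba<d(\mu_\ba,\mu^*)$.

\begin{theorem}\label{thm:limit}
For fixed $M$, $K$ and means, Algorithm~\ref{alg} satisfies
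\[
\lim_{T\to\infty}\frac{R_T}{\log T}=\sum_{\ba:\Delta_\ba>0}\frac{2\Delta_\ba}{C_\ba}.
\]
This strictly exceeds \eqref{eq:claimed} whenever some arm is suboptimal.
\end{theorem}

\begin{proof}
\emph{Upper bound.} In \eqref{eq:max}, take $x=x_\ba$ and fix $y,z$ for each arm. Divide by $\log T$, let $T\to\infty$, and then let $y\downarrow\mu_\ba$ and $z\uparrow\mu^*$.

\emph{Lower bound.} Use the same streams for all horizons. Fix a suboptimal $\ba$ and $\eta\in(0,1)$, and write $x=x_\ba$, $C=C_\ba$ and $k=(1-\eta)L/C$. Consider the finitely many sequences
\[
g_n=d(\hat\mu^i_{\ba,n},x)\quad\text{and}\quad g_n=d(\max\{\hat\mu^i_{\bb,n},x\},x),
\]
indexed by players $i$ and arms $\bb$. Since $0<x<1$, they are bounded, and by the strong law each converges almost surely to a limit at most $C$. So there is an almost surely finite $c$, not depending on $T$, such that all of them satisfy $ng_n\leq(1+\eta)Cn+c$ for every $n$. Once $\eta^2L\geq c$, this gives $ng_n\leq L$ for all $n\leq k$.

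For such $T$, and as long as no arm has more than $k$ samples, every interval for $\ba$ contains $x$ and no interval for any arm lies above $x$. Hence $\ba$ cannot yet be deleted. If it is deleted later, this happens at its $(N_\ba+1)$st turn. Each arm has then had at most $N_\ba+1$ regular pulls and fewer than $K^M$ others, so $N_\ba+K^M>k$. If $\ba$ is never deleted, then $N_\ba\geq\lfloor T/K^M\rfloor$.

Thus $\liminf_TN_\ba/L\geq(1-\eta)/C$ almost surely. Apply Fatou's lemma to $R_T\geq\sum_\ba\Delta_\ba\E[N_\ba]$ and let $\eta\downarrow0$.
\end{proof}

For example, with $\mu_\ba=0.1$ and $\mu^*=0.2$ we have $x_\ba\approx0.148$ and $C_\ba\approx0.0100$. The arm contributes about $20.0\log T$ to the regret, whereas \eqref{eq:claimed} predicts $5.45\log T$. The discrepancy can be checked by hand when the means are $0$ and $1$. After $n$ samples each, the intervals are $[0,1-T^{-2/n}]$ and $[T^{-2/n},1]$. They overlap for all $n\leq2\log_2T$, although \eqref{eq:claimed} is zero.

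\section{Discussion and Conclusion}

The regret inequality of \cite{npc} follows from a union bound protecting the best arm and the single tail estimate \eqref{eq:tail}. That estimate also shows that, on $\G$, the number of regular pulls of a suboptimal arm has an exponential tail beyond $h$.

\textbf{Why a maximum.} The intervals for $\ba$ and $\ba^*$ shrink during the same cycles. Counting separately the turns on which each is too wide pays for those cycles twice, which is the source of the sum $h_1+h_2$ in \eqref{eq:npc}. The tail estimate pays once, and Theorem~\ref{thm:limit} shows that nothing more can be saved at order $\log T$.

\textbf{The role of $M$.} The limit in Theorem~\ref{thm:limit} depends only on the list of arm means. This confirms, for Algorithm~\ref{alg}, the view expressed in \cite{npc} that additional independent observers improve only the lower-order terms.

\begin{thebibliography}{11}

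\bibitem{evendar}
E.~Even-Dar, S.~Mannor, and Y.~Mansour, ``Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems,'' \emph{J. Mach. Learn. Res.}, vol.~7, pp.~1079--1105, 2006.

\bibitem{slivkins}
A.~Slivkins, ``Introduction to multi-armed bandits,'' arXiv:1904.07272, 2019, Sec.~1.3.

\bibitem{garivier}
A.~Garivier and O.~Capp\'e, ``The KL-UCB algorithm for bounded stochastic bandits and beyond,'' in \emph{Proc. COLT}, 2011, pp.~359--376.

\bibitem{kk}
E.~Kaufmann and S.~Kalyanakrishnan, ``Information complexity in bandit subset selection,'' in \emph{Proc. COLT}, 2013, pp.~228--251.

\bibitem{changlu}
W.~Chang and Y.~Lu, ``Optimal cooperative multiplayer learning bandits with noisy rewards and no communication,'' arXiv:2311.06210, 2023.

\bibitem{npc}
K.~Nguyen, R.~Parada, and W.~Chang, ``Improved multiplayer bandit algorithms for Bernoulli rewards,'' arXiv:2609.26213, 2026.

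\bibitem{ls}
T.~Lattimore and C.~Szepesv\'ari, \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem{feng}
D.~Feng, R.~Parada, L.~Jiang, S.~Yi, and W.~Chang, ``Robust multi-agent bandits with heavy-tailed rewards and information asymmetry,'' arXiv:2608.10529, 2026.

\bibitem{ville}
J.~Ville, \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.

\bibitem{howard}
S.~R. Howard, A.~Ramdas, J.~McAuliffe, and J.~Sekhon, ``Time-uniform Chernoff bounds via nonnegative supermartingales,'' \emph{Probab. Surveys}, vol.~17, pp.~257--317, 2020.

\bibitem{kcg}
E.~Kaufmann, O.~Capp\'e, and A.~Garivier, ``On the complexity of best-arm identification in multi-armed bandit models,'' \emph{J. Mach. Learn. Res.}, vol.~17, pp.~1--42, 2016.

\end{thebibliography}

\end{document}
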